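# Exact Worst-Case Ratios of the Greedy Heuristic for Regionalized Assortment Planning

Claude

*Autonomous unpublished manuscript*

**Abstract** In the regionalized assortment planning problem (APP), a retail chain fills its stores with a common assortment, which is carried everywhere, and with local assortments. Products have unit size and given nonnegative profits. Corsten, Hopf, Kasper, and Thielen proposed a greedy heuristic for the APP and found it to be nearly optimal on random instances. They proved a ratio of 2 when its output is compared with the best all-common assortment. That proof makes no use of the greedy steps, and we ask what these steps are worth in the worst case.

We show that the heuristic falls short of any solution by at most one quarter of that solution's common profit. Its approximation ratio is exactly $4/3$ on its own and exactly $5/4$ with the comparison. To our knowledge, the best published constant ratio for the APP, and for the equivalent sell or hold problem, was 2.

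We also determine both ratios exactly when the common profit of each product is at most $\beta>1$ times its total local profit. Lastly, we obtain ratio $5/4+\varepsilon$ in near-linear time.

## 1 Introduction

A chain that has to stock many stores can start from two simple plans:

- Each store carries the products that are most profitable locally.
- All stores carry the products that are most profitable when offered chain-wide.

The greedy heuristic of Corsten et al. [4] moves from the first plan towards the second. In each step, it adds the product with the largest immediate gain to the common assortment. This rule is shortsighted, since the product may use up shelf space in which several later additions would have fitted. In this paper, we determine how much profit can be lost in this way.

### 1.1 Previous Work

The APP is introduced in [4], where it is shown to be strongly NP-hard. The better of the two simple plans is a 2-approximation. The greedy heuristic inherits this ratio if its output is compared with the second plan. In the experiments of [4], the average ratio of the heuristic is below 1.01, but no worst-case ratio is given for the heuristic alone.

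With stores read as scenarios, the APP is the *sell or hold problem* of He, Ahmed, and Nemhauser [6], in which $K$ out of $n$ assets are sold over two stages. They prove NP-hardness, give a submodular formulation, and obtain the ratio $\min\{2,n/K\}$. Du [5] studies the case of two or three distinct prices. The argument behind the factor 2 also appears in two-stage matching [7].

The objective of the APP is submodular but not monotone, so the classical greedy analysis [8] does not apply. Guarantees for non-monotone functions are known for greedy algorithms that randomize [2] or delete elements [3]. A closer comparison comes from Sviridenko, Vondrák, and Ward [9]. Once the size of the common assortment is fixed, the local profit is a monotone submodular function of its complement. Their randomized algorithm therefore yields, up to an arbitrarily small error, the common profit of an optimum plus a $(1-1/e)$-fraction of its local profit. Together with the first plan, this gives a ratio of about $1+1/e\approx1.368$.

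### 1.2 Our Contribution

Our main result is an inequality that compares a run of the heuristic with an arbitrary solution (Theorem 2). It yields the ratio $4/3$ for the heuristic alone and $5/4$ for the version that was known to be a 2-approximation (Theorem 3). Both bounds are tight, and both hold for unequal store capacities. For equal capacities, the ratio $5/4$ improves on that of [6] whenever $K/n<4/5$.

We then determine both ratios as functions of the strength $\beta$ of the economies of scale (Theorem 4). They equal $1+(\beta-1)/\beta^2$ until $\beta$ reaches the golden ratio and separate afterwards. Finally, we combine our analysis with the threshold technique of Badanidiyuru and Vondrák [1] to obtain a near-linear running time (Theorem 5).

## 2 Formulation of the APP in Terms of Layers

In this section, we recall the model and the heuristic of [4] and rewrite the objective function. We refer to products as items and to stores as bins.

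**Assumption 1** *There are $n$ items of unit size and $m$ bins with integer capacities $1\le K_k\le n$. Item $j$ earns $w_j\ge0$ in the common assortment and $v_{jk}\ge0$ in the local assortment of bin $k$.*

The condition $K_k\le n$ can be ensured by adding items without profit. We write
$$K=\min_kK_k,\qquad v_j=\sum_kv_{jk},\qquad b_j=w_j-v_j,$$
and call $b_j$ the *bonus* of item $j$. Moreover, $x^+=\max\{x,0\}$, and $w(C)=\sum_{j\in C}w_j$, with similar notation for other vectors.

A common assortment $C$ is *feasible* if $|C|\le K$. Its profit $f(C)$ is $w(C)$ plus, for each bin $k$, the sum of the $K_k-|C|$ largest values $v_{jk}$ with $j\notin C$. The APP asks for a feasible set of maximum profit OPT. The two simple plans have profits $V=f(\emptyset)$ and $W=\max_{|C|\le K}w(C)$.

**Algorithm 1** Greedy heuristic [4]

1. Set $C=\emptyset$. For each $k$, let $I_k$ consist of $K_k$ items with the largest values $v_{jk}$.
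2. If $|C|=K$, stop. Otherwise, set $\theta_k=\min_{i\in I_k}v_{ik}$ and compute the *gain* $w_j-\sum_k\max\{v_{jk},\theta_k\}$ of each $j\notin C$.
3. If no gain is positive, stop. Otherwise, add an item $j$ of maximum gain to $C$. From each $I_k$, delete $j$ if it is present and a least valuable item if it is not. Go to step 2.

Each $I_k$ remains an optimal local assortment, so the gain of $j$ equals $f(C\cup\{j\})-f(C)$. We denote the final profit by $\mathrm{ALG}_1$ and set $\mathrm{ALG}^+=\max\{\mathrm{ALG}_1,W\}$.

We now apply the standard decomposition of weights into level sets. For a bin $k$, let $0=\alpha_0<\alpha_1<\dots$ be the distinct numbers among $0,v_{1k},\dots,v_{nk}$. Each $\alpha_i$ with $i\ge1$ defines a *layer* $\ell$ with
$$S_\ell=\{j:v_{jk}\ge\alpha_i\},\qquad\lambda_\ell=\alpha_i-\alpha_{i-1},\qquad K_\ell=K_k.$$
We add one auxiliary layer with $S_\ell=\emptyset$, $K_\ell=K$, and $\lambda_\ell=1+\max_j|w_j|$. Note that $v_j=\sum_{\ell:\,j\in S_\ell}\lambda_\ell$.

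A layer is *full at $C$* if $|S_\ell\cup C|\ge K_\ell$. It is *closed* if it is full at $\emptyset$, and *open* otherwise. Define
$$u_j(C)=b_j-\sum_{\ell\text{ full at }C,\ j\notin S_\ell}\lambda_\ell .$$
This quantity can only decrease as $C$ grows.

**Lemma 1.** *Let $C$ be feasible and $j\notin C$. If $|C|<K$, then $u_j(C)$ is the gain of $j$. If $|C|=K$, then $u_j(C)<0$. Moreover,*
$$V=\sum_{\ell\text{ open}}\lambda_\ell|S_\ell|+\sum_{\ell\text{ closed}}\lambda_\ell K_\ell,\tag{1}$$
$$f(C)-V=\sum_{i\in C}u_i(\emptyset)-\sum_{\ell\text{ open}}\lambda_\ell\,(|S_\ell\cup C|-K_\ell)^+\ \le\ b(C).\tag{2}$$

*Proof.* An optimal local assortment of a bin contains exactly $\min\{K_\ell-|C|,|S_\ell\setminus C|\}$ items of each layer $\ell$ of that bin. For the auxiliary layer, this minimum is zero. Hence,
$$f(C)=w(C)+\sum_\ell\lambda_\ell\min\{K_\ell-|C|,|S_\ell\setminus C|\}
=b(C)+\sum_\ell\lambda_\ell\Big(|S_\ell|-(|S_\ell\cup C|-K_\ell)^+\Big).$$
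This gives (1) and the formula for the gain. For a closed layer, the positive part grows by $|C\setminus S_\ell|$ when we pass from $\emptyset$ to $C$, which gives (2). If $|C|=K$, the auxiliary layer is full, so $u_j(C)<0$. □

## 3 Worst-Case Analysis of the Greedy Heuristic

In this section, we fix a run of Algorithm 1 and a feasible set $B$. The arguments do not use the sign of the profits $w_j$, a fact that we need in Section 4.2.

Let $j_1,\dots,j_T$ be the items added, $C_t=\{j_1,\dots,j_t\}$, and $g_t=u_{j_t}(C_{t-1})$. Then $g_1\ge\dots\ge g_T>0$ and $\mathrm{ALG}_1=V+\sum_tg_t$. We call step $t$ *foreign* if $j_t\notin B$, and we define
$$\Gamma=\sum_{t\text{ foreign}}g_t,\qquad D=f(B)-V-\sum_{t:\,j_t\in B}g_t,\qquad P=\sum_{\ell\text{ open}}\lambda_\ell|S_\ell\cap B|.$$
The loss of the heuristic against $B$ is thus $f(B)-\mathrm{ALG}_1=D-\Gamma$. By Lemma 1,
$$P\le\min\{v(B),V\}\qquad\text{and}\qquad D\le f(B)-V\le b(B).\tag{3}$$

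**Theorem 2.** *If $D>0$, then $\Gamma\ge\dfrac{D^2}{P+D}$. Equivalently,*
$$f(B)-\mathrm{ALG}_1\le\frac{PD}{P+D}.$$

The idea is as follows. An item of $B$ that is never chosen loses its gain because layers become full. If a layer fills after many foreign steps, these steps have already collected a large gain. If it fills after few foreign steps, then $B$ itself overfills the layer and pays for this in (2).

To make this precise, let
$$a_t=|C_t\setminus B|,\qquad B_t=B\setminus C_t,\qquad z_j(t)=u_j(C_t)^+,\qquad\Delta_t=\sum_{j\in B_t}\big(z_j(t-1)-z_j(t)\big).$$
By the stopping rule and Lemma 1, $z_j(T)=0$ for all $j\in B_T$.

Let $L_t$ be the set of layers that are full at $C_t$ but not at $C_{t-1}$, and let $L=\bigcup_tL_t$. The sets $L_t$ are disjoint and consist of open layers. For $\ell\in L_t$, we have $|S_\ell\cup C_t|=K_\ell$, and we set
$$p_\ell=|B_t\cap S_\ell|,\qquad q_\ell=|B_t\setminus S_\ell|,\qquad d_\ell=\min\{q_\ell,a_t\}.$$
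In step $t$, the values $u_j$ with $j\in B_t$ decrease by $\sum_{\ell\in L_t}\lambda_\ell q_\ell$ in total. Their positive parts decrease by at most this amount. We can therefore choose $\mu_\ell\in[0,\lambda_\ell]$ such that
$$\Delta_t=\sum_{\ell\in L_t}\mu_\ell q_\ell\qquad\text{for all }t.\tag{4}$$
Throughout, $0/0$ is read as $0$.

**Lemma 2.** *We have $D\le\sum_{\ell\in L}\mu_\ell d_\ell$.*

*Proof.* For each $j\in B$, we telescope $z_j(0)$ until $j$ is chosen or the run ends. If $j=j_t$, the remaining term is $z_j(t-1)=g_t$. Thus,
$$\sum_{j\in B}u_j(\emptyset)\le\sum_{j\in B}z_j(0)=\sum_{t:\,j_t\in B}g_t+\sum_t\Delta_t+\sum_{j\in B_T}z_j(T),\tag{5}$$
where the last sum is zero. For $\ell\in L_t$, we have
$$|S_\ell\cup B|\ge|S_\ell\cup C_t\cup B|-a_t=K_\ell+q_\ell-a_t,$$
so $\lambda_\ell(|S_\ell\cup B|-K_\ell)^+\ge\mu_\ell(q_\ell-d_\ell)$. Inserting this and (5) into (2) and using (4), we obtain
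$$D\le\sum_{\ell\in L}\mu_\ell q_\ell-\sum_{\ell\in L}\mu_\ell(q_\ell-d_\ell)=\sum_{\ell\in L}\mu_\ell d_\ell.\qquad\square$$

**Lemma 3.** *We have $\Gamma\ge\sum_{\ell\in L}\mu_\ell\dfrac{d_\ell^2}{p_\ell+d_\ell}$.*

*Proof.* Let $h_t$ be the average of $z_j(t)$ over $j\in B_t$, with $h_t=0$ if $B_t=\emptyset$. We claim that
$$g_t\ \ge\ h_{t-1}\ \ge\ h_t+\frac{\Delta_t}{|B_t|}.\tag{6}$$
The first inequality holds because $j_t$ has maximum gain. The second is trivial if $B_t=\emptyset$. Otherwise, its right-hand side is the average of $z_j(t-1)$ over $B_t$. The set $B_{t-1}$ equals $B_t$ or $B_t\cup\{j_t\}$, and including an item of maximum gain cannot lower the average. This proves (6).

Iterating (6) gives $g_t\ge\sum_{s\ge t}\Delta_s/|B_s|$. Exactly $a_s$ of the first $s$ steps are foreign. Summing over the foreign steps and using (4) therefore yields
$$\Gamma\ge\sum_sa_s\frac{\Delta_s}{|B_s|}=\sum_s\sum_{\ell\in L_s}\mu_\ell\,a_s\frac{q_\ell}{p_\ell+q_\ell}.$$
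The lemma follows since $a_s\ge d_\ell$ and $q_\ell\ge d_\ell$ for $\ell\in L_s$. □

*Proof of Theorem 2.* Let $\bar D=\sum_{\ell\in L}\mu_\ell d_\ell$. By Lemma 2, $\bar D\ge D>0$. Moreover, $\sum_{\ell\in L}\mu_\ell p_\ell\le P$. Lemma 3 and the Cauchy–Schwarz inequality give
$$\Gamma\ge\frac{\bar D^2}{\sum_{\ell\in L}\mu_\ell(p_\ell+d_\ell)}\ge\frac{\bar D^2}{P+\bar D}\ge\frac{D^2}{P+D}.\qquad\square$$

## 4 Approximation Ratios

In this section, we derive the approximation ratios from Theorem 2. The matching lower bounds are proved in Section 4.3.

### 4.1 General Instances

**Theorem 3.** *Every feasible set $B$ with $f(B)>\mathrm{ALG}_1$ satisfies*
$$f(B)-\mathrm{ALG}_1\le\frac{v(B)\,b(B)}{w(B)}\le\frac{w(B)}{4}.\tag{7}$$
*In particular, $\mathrm{OPT}\le\frac43\,\mathrm{ALG}_1$ and $\mathrm{OPT}\le\frac54\,\mathrm{ALG}^+$. Neither constant can be lowered.*

*Proof.* We have $D>\Gamma\ge0$, so Theorem 2 applies. The expression $PD/(P+D)$ is nondecreasing in both arguments. Hence, (7) follows from (3) and $v(B)+b(B)=w(B)$. For an optimal set $B$, the two ratios follow from $w(B)\le\mathrm{OPT}$ and $w(B)\le W$, respectively. □

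Using the other bounds in (3), the same argument shows for $\mathrm{OPT}>0$ that
$$\mathrm{ALG}_1-V\ge\frac{(\mathrm{OPT}-V)^2}{\mathrm{OPT}}.$$
Thus, the larger the possible improvement over purely local assortments, the larger the share of it that the heuristic is certain to collect.

### 4.2 Bounded Economies of Scale

For $\beta>1$, we call an instance *$\beta$-bounded* if $w_j\le\beta v_j$ for all $j$. The random instances in [4] with parameter $b$ are $1.05\,b$-bounded. Let $\varphi=(1+\sqrt5)/2$.

**Theorem 4.** *Over all $\beta$-bounded instances,*
$$\sup\frac{\mathrm{OPT}}{\mathrm{ALG}_1}=\begin{cases}1+\dfrac{\beta-1}{\beta^2},&\beta\le\varphi,\\[3mm]1+\dfrac1{1+2\sqrt{\beta/(\beta-1)}},&\beta\ge\varphi,\end{cases}
\qquad
\sup\frac{\mathrm{OPT}}{\mathrm{ALG}^+}=\begin{cases}1+\dfrac{\beta-1}{\beta^2},&\beta\le2,\\[3mm]\dfrac54,&\beta\ge2.\end{cases}$$

**Table 1** Exact worst-case ratios, rounded to three decimals.

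| $\beta$ | 1.05 | 1.1 | 1.25 | 1.5 | 2 | 3 | $\infty$ |
|---|---|---|---|---|---|---|---|
| $\mathrm{ALG}_1$ | 1.045 | 1.083 | 1.160 | 1.222 | 1.261 | 1.290 | 1.333 |
| $\mathrm{ALG}^+$ | 1.045 | 1.083 | 1.160 | 1.222 | 1.250 | 1.250 | 1.250 |

*Proof of the upper bounds.* Let $B$ be optimal and assume that $\mathrm{OPT}>\mathrm{ALG}_1$. With $x=v(B)/w(B)\ge1/\beta$, inequality (7) gives $\mathrm{OPT}-\mathrm{ALG}_1\le x(1-x)W$. For $\beta\le2$, we have $x(1-x)\le(\beta-1)/\beta^2$. Together with Theorem 3, this proves the bounds for $\mathrm{ALG}^+$.

Now consider $\mathrm{ALG}_1$. We scale all profits so that $\mathrm{OPT}-\mathrm{ALG}_1=1$, that is, $D=1+\Gamma$. The ratio is then $1+1/\mathrm{ALG}_1$, so we need lower bounds on $\mathrm{ALG}_1$. Theorem 2 gives $\Gamma>0$ and, after rearranging,
$$P\ge1+\frac1\Gamma.\tag{8}$$

Let $c=1/(\beta-1)$, so that $c\,b_j\le v_j$ for all $j$. Define
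$$\delta=\frac1c\sum_{\ell\text{ closed}}\lambda_\ell,\qquad v'_j=\sum_{\ell\text{ open},\ j\in S_\ell}\lambda_\ell,\qquad\Gamma_\delta=\sum_{t\text{ foreign}}(g_t-\delta)^+.$$
Then $v_j\le v'_j+c\delta$ and $P=v'(B)$. Since $g_t\le b_{j_t}$, we have $c(g_t-\delta)^+\le v'_{j_t}$. The items of the foreign steps lie outside $B$, and there are at most $K$ of them. Thus, (1) implies
$$V\ \ge\ \sum_jv'_j+cK\delta\ \ge\ P+c\Gamma_\delta+cK\delta\ \ge\ P+c\Gamma.\tag{9}$$
With (8), we obtain
$$\mathrm{ALG}_1\ge V+\Gamma\ge1+\frac1\Gamma+(1+c)\Gamma\ge1+2\sqrt{1+c}.\tag{10}$$
As $1+c=\beta/(\beta-1)$, this proves the bound for $\beta\ge\varphi$.

Now let $\beta\le\varphi$, which is equivalent to $c^2\ge1+c$. We have to show that
$$\mathrm{ALG}_1\ge\frac{\beta^2}{\beta-1}=2+c+\frac1c .$$
The function $1+1/\Gamma+(1+c)\Gamma$ is nonincreasing for $\Gamma\le1/c$ and equals $2+c+1/c$ at $\Gamma=1/c$. By (10), we may therefore assume that $\Gamma>1/c$. We claim that
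$$V\ge cD+\frac P{1+c}.\tag{11}$$

Let $E=D-K\delta$. If $E\le0$, then (9) gives $V\ge P+cD$, and (11) holds. Suppose that $E>0$. From $cD\le c\,b(B)\le v(B)\le P+cK\delta$, we obtain $E\le P/c$.

Consider the instance in which every $w_j$ is lowered by $\delta$. The steps with $g_t>\delta$ form a complete run of Algorithm 1 on this instance, with gains $g_t-\delta$. The values $V$ and $P$ are unchanged, $\Gamma$ becomes $\Gamma_\delta$, and $D$ becomes
$$f(B)-\delta|B|-V-\sum_{t:\,j_t\in B}(g_t-\delta)^+\ \ge\ E.$$
Theorem 2, applied to this instance, and $E\le P/c$ yield
$$\Gamma_\delta\ge\frac{E^2}{P+E}=E-\frac{PE}{P+E}\ge E-\frac P{1+c}.$$
Inserting this into (9) proves (11).

Finally, (8) and (11) give
$$\mathrm{ALG}_1\ge V+\Gamma\ge c+(1+c)\Gamma+\frac{1+1/\Gamma}{1+c}.$$
For $\Gamma\ge1/c$, the derivative of the right-hand side is at least $1+c-c^2/(1+c)>0$. Its value at $\Gamma=1/c$ is $2+c+1/c$, as required. □

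### 4.3 Tight Instances

One family of instances gives all lower bounds. Let $0<a<K$ be integers, $s=a/K$, and $0\le y\le1-s$. All bins have capacity $K$.

- There are $K$ *regular items* with $w_j=1$, arranged in a cycle, and $K$ *regular bins*. The $k$-th regular bin has value $1/K$ for each of the $K-a$ consecutive regular items starting with the $k$-th one.
- There are $a$ *decoys* with $w_j=y+s$. Each decoy has a private bin in which it has value $y$.

All other local profits are zero.

**Lemma 4.** *On this instance, $W=K$ and $\mathrm{OPT}\ge K-1+Ksy$. Some run of Algorithm 1 has $\mathrm{ALG}_1=K(1-s+s^2+sy)$.*

*Proof.* We have $W=K$ because $y+s\le1$. Choosing $K-1$ regular items as the common assortment leaves room for each decoy in its private bin, which gives the bound on OPT.

Regular items have $v_j=1-s$ and decoys have $v_j=y$, so every item has bonus $s$. Moreover, $V=K(1-s+sy)$. No layer is full while $C$ consists of fewer than $a$ decoys. Hence, the heuristic may choose all decoys, with gain $s$ each. The layers of the $K$ regular bins are then full. Each regular item is missing from $a$ of them, so its gain is at most $s-a/K=0$. The run stops with profit $V+as$. □

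Lowering $w_j$ slightly for the regular items forces this run up to the order of the decoys, and it preserves $\beta$-boundedness. The following bounds therefore hold for every tie-breaking rule.

*Proof of the lower bounds in Theorems 3 and 4.* Let $K=2$, $a=1$, and $y=0$. Then $\mathrm{ALG}_1=3/2$ and $\mathrm{OPT}\ge W=2$. So the ratio $4/3$ already occurs with three items and, after removing the private bin, with two bins.

For $\beta>1$, let $r=\sqrt{\beta/(\beta-1)}$. Choose a rational $s\in(0,1/r^2]$ and set $y=s/(\beta-1)$. Then $y+s=r^2s\le1$. The instance is $\beta$-bounded because $\beta(1-s)\ge1$ and $\beta y=y+s$. By Lemma 4, $\mathrm{ALG}_1=K(1-s+r^2s^2)$ and
$$\liminf_{K\to\infty}\frac{\mathrm{OPT}}{\mathrm{ALG}_1}\ge1+\frac{s(1-s)}{1-s+r^2s^2}.$$

As $s$ tends to $1/r^2=1-1/\beta$, both $\mathrm{ALG}_1/K$ and $\mathrm{ALG}^+/K$ tend to 1. This gives the lower bound $1+(\beta-1)/\beta^2$ for both algorithms. For $\beta=2$, it equals $5/4$, and these instances remain $\beta$-bounded for all larger $\beta$.

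If $\beta\ge\varphi$, then $r^2\le1+r$, so we may let $s$ tend to $1/(1+r)$ from below. This gives the lower bound $1+1/(1+2r)$ for $\mathrm{ALG}_1$. □

## 5 A Near-Linear Time Variant

Algorithm 1 takes time $\mathscr O(nm(\log n+K))$, which is quadratic in $n$ for the choice $K=n/2$ made in the experiments of [4]. In this section, we replace the search for a best item by the decreasing thresholds of [1]. Let $0<\varepsilon\le1$, $H_K=\sum_{i=1}^K1/i$, and $\eta=\varepsilon/(3H_K)$.

**Algorithm 2** Greedy heuristic with thresholds

1. Initialize as in Algorithm 1 and let $g=\max_ju_j(\emptyset)$. If $g\le0$, stop. Otherwise, set $\tau=g$.
2. Scan all items $j\notin C$. Whenever $|C|<K$ and $u_j(C)\ge\tau$, add $j$ to $C$ and update the sets $I_k$.
3. If $\tau<\eta g/K$, stop. Otherwise, replace $\tau$ by $(1-\eta)\tau$ and go to step 2.

**Theorem 5.** *Algorithm 2 uses $\mathscr O\big(nm\,\varepsilon^{-1}\log^2(n/\varepsilon)\big)$ arithmetic operations. Its profit $\mathrm{ALG}_\varepsilon$ satisfies*
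$$f(B)\le(1+\varepsilon)\,\mathrm{ALG}_\varepsilon+\frac{w(B)}4$$
*for every feasible set $B$. In particular, $\mathrm{OPT}\le(\frac54+\varepsilon)\max\{\mathrm{ALG}_\varepsilon,W\}$.*

*Proof.* After sorting, we keep each $I_k$ as a sorted linked list with a pointer to every item. Computing a gain and adding an item then take $\mathscr O(m)$ operations each. There are $\mathscr O(\eta^{-1}\log(K/\eta))$ scans, which gives the running time.

If $g\le0$, the empty set is optimal by (2). Otherwise, the first item added has gain $g$, so $g\le\mathrm{ALG}_\varepsilon$. We apply the notation of Section 3 to the run of Algorithm 2. Gains never increase, and an item that is still available was rejected in all earlier scans. Hence,
$$g_t\ge(1-\eta)\,z_j(t-1)\quad\text{for }j\notin C_{t-1},\qquad z_j(T)\le\eta g/K\quad\text{for }j\notin C_T.$$

The last sum in (5) is now at most $\eta g$, so the proof of Lemma 2 gives
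$$D\le\sum_{\ell\in L}\mu_\ell d_\ell+\eta g.$$

The first inequality in (6) becomes $g_t\ge(1-\eta)h_{t-1}$. The second is unchanged if step $t$ is foreign or $B_t=\emptyset$. In the remaining steps, including $j_t$ in the average gives
$$h_{t-1}\ge\Big(1-\frac\eta{|B_{t-1}|}\Big)\Big(h_t+\frac{\Delta_t}{|B_t|}\Big).$$
The sizes $|B_{t-1}|$ in these steps are distinct integers between 2 and $K$. Altogether, the proof of Lemma 3 loses at most the factor $\prod_{i=1}^K(1-\eta/i)\ge1-\varepsilon/3$.

Using $1/(1-\varepsilon/3)\le1+\varepsilon/2$ and $d^2/(p+d)\ge(3d-p)/4$, we obtain
$$\Big(1+\frac\varepsilon2\Big)\Gamma\ge\sum_{\ell\in L}\mu_\ell\frac{3d_\ell-p_\ell}4\ge\frac34(D-\eta g)-\frac P4.$$
By (3), $P+D\le w(B)$. Since $\Gamma$ and $g$ are at most $\mathrm{ALG}_\varepsilon$, it follows that
$$f(B)-\mathrm{ALG}_\varepsilon=D-\Gamma\le\frac{P+D}4+\frac\varepsilon2\Gamma+\frac34\eta g\le\frac{w(B)}4+\varepsilon\,\mathrm{ALG}_\varepsilon.\qquad\square$$

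## 6 Conclusion

We have determined the worst-case ratios of the greedy heuristic for the APP with unit-size items, both in general and for every bound on the economies of scale. The algorithm for which [4] proves a ratio of 2 has ratio exactly $5/4$, and nearly the same guarantee is available in near-linear time.

Our bounds do not explain the average errors below one percent observed in [4], which would require an analysis of the random instances themselves. It also remains open whether Theorem 2 has an analogue for greedy heuristics in the models with sub-regions or individual item sizes proposed there.
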